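\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\vep{\varepsilon}
\newcommand\ba{\mathbf{a}}
\newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}}
\newcommand\bq{\mathbf{q}}
\newcommand\bu{\mathbf{u}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\bxi{\boldsymbol{\xi}}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\diag{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Consistency Proof for Multiple Imputation\\ in Sparse Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Petrovich, Reimherr, and Daymont that their multiple imputation method, MISFIT, estimates the slope of a functional linear model with uniform consistency from a fixed number of noisy observations per curve. The original proof compares the random part of each imputation with an ideal one. That comparison requires perturbing matrix square roots and a projection calculation in a reproducing kernel Hilbert space. We show that it is unnecessary: the random parts are centered given the data, so they average out whether or not their covariance is correct. One variance computation then controls both the sampling and the imputation error. The argument also gives a rate of convergence, and it uses normality only to bound fourth moments.
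\end{abstract}

\section{Introduction}\label{sec:intro}
Longitudinal records often contain only a few measurements of each subject's underlying curve, taken with error and at irregular times. The individual curves cannot then be recovered, however many subjects are sampled. Their effect on a scalar outcome can nevertheless be estimated. Motivated by records of head growth in children, \citet{prd} proposed MISFIT, which draws the principal component scores of each curve from their estimated conditional distribution given the measurements and the outcome. Their main asymptotic result, Theorem 3 of that paper, states that the resulting estimate of the slope function is uniformly consistent.

Here we prove that theorem from two observations. First, the outcome is among the conditioning variables, so the conditional mean of a curve has the same covariance with the outcome as the curve itself. Second, the noise added to this mean is independent across subjects and centered, given the data. It therefore suffices that its variance be bounded. The true conditional covariance of the scores, whose analysis takes up much of the original proof, plays no part in ours.

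\subsection{Previous Work}
The only earlier proof of the theorem that we know is that of \citet{prd}. It splits the empirical covariance between imputed scores and outcomes into four terms, and controls two of them by a four-part perturbation lemma. One part of the lemma concerns square roots of conditional covariance matrices. It is supported by a separate reproducing kernel argument that keeps those matrices away from singularity. Uniform convergence of the estimated eigenfunctions is taken as known. We retain from that proof the comparison of estimated and true conditional means, uniformly over subjects. We dispense with the square root perturbation, the reproducing kernel argument, and the convergence of individual eigenfunctions.

The ingredients that we use are familiar. Prediction of scores from sparse data is developed in \citet{ymwa}, where the eigenvalue equation is also used to pass from $L^2$ to uniform bounds. \citet{ymwb} estimate the slope from a smoothed cross-covariance. The importance of the outcome when imputing a covariate is discussed by \citet{little}, and \citet[Section 2.2.4]{dlh} show, for a scalar covariate, that mean imputation using the outcome preserves the covariance with it. Conditioning on the data to handle imputation noise is standard in the large sample theory of multiple imputation \citep{sw,wr}; a recent instance is \citet[Appendix D]{nordland}. Inequality \eqref{e:dk} below is the one-vector case of the argument of \citet{dk}. Our contribution is the short proof assembled from these ideas.

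Later work on sparse functional regression addresses different questions. \citet{rr} study forest-based imputation numerically, \citet{gdm} estimate the conditional distributions of the scores given the measurements, and \citet{yy} obtain minimax prediction rates for a ridge estimator.

\subsection{Organization}
Section \ref{sec:meth} describes the model and the estimator. Section \ref{sec:theory} states the assumptions and the theorem, and Section \ref{sec:con} notes what else the argument gives. The complete proof is in Appendix \ref{s:proof}. Appendix \ref{s:pos}, which the proof does not use, recovers the side result of \citet{prd} that the estimated imputation covariances are positive definite with probability tending to one.

\section{Methods}\label{sec:meth}
We fix notation in Section \ref{sub:setup} and recall the estimator of \citet{prd} in Section \ref{sub:lm}.

\subsection{Setup and Notation}\label{sub:setup}
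For subjects $i=1,\dots,N$ one observes
\begin{equation}\label{e:model}
Y_i=\alpha+\langle \beta,X_i\rangle+\vep_i,
\qquad
x_{ij}=X_i(t_{ij})+\delta_{ij},\quad j=1,\dots,m.
\end{equation}
Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, while $|\cdot|$ is the Euclidean norm of a vector or matrix. The times $t_{ij}\in[0,1]$ are arbitrary and fixed. None of our constants depends on them, so random times independent of the curves and errors are covered by conditioning.

The curves have mean $\mu_X$ and covariance function $C_X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $v_j$. The outcomes have mean $\mu_Y$ and variance $\sigma_Y^2$, and $C_{XY}(t)=\Cov(X_i(t),Y_i)$. A kernel and its integral operator share one symbol. As usual, an eigenfunction with nonzero eigenvalue is defined at every $t$ by its eigenvalue equation.

\subsection{Linear Models}\label{sub:lm}
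The centered observations on subject $i$, and their covariances with $X_i(t)$, are
\[
\bd_i=\begin{pmatrix}Y_i-\mu_Y\\ x_{i1}-\mu_X(t_{i1})\\ \vdots\\ x_{im}-\mu_X(t_{im})\end{pmatrix},
\qquad
\ba_i(t)=\begin{pmatrix}C_{XY}(t)\\ C_X(t,t_{i1})\\ \vdots\\ C_X(t,t_{im})\end{pmatrix}.
\]
With $\sigma_\delta^2=\Var(\delta_{ij})$, the covariance matrix of $\bd_i$ and its inverse are
\[
\Gamma_i=\begin{pmatrix}
\sigma_Y^2 & [C_{XY}(t_{ik})]_k^\top\\
[C_{XY}(t_{ij})]_j & [C_X(t_{ij},t_{ik})]_{j,k}+\sigma_\delta^2 I
\end{pmatrix},
\qquad \bB_i=\Gamma_i^{-1}.
\]
A hat indicates that the six parameters $\mu_X,C_X,C_{XY},\sigma_\delta,\mu_Y,\sigma_Y^2$ have been replaced by estimates, which may be computed from the same data. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the $p$ largest eigenvalues of the symmetric kernel $\hat C_X$, with orthonormal eigenfunctions $\hat v_j$. Let $\hat\bA_i$ be the $(m+1)\times p$ matrix whose $j$th column is
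\[
\langle\hat\ba_i,\hat v_j\rangle
=\bigl(\langle\hat C_{XY},\hat v_j\rangle,\ \hat\lambda_j\hat v_j(t_{i1}),\ \dots,\ \hat\lambda_j\hat v_j(t_{im})\bigr)^\top .
\]
MISFIT imputes the first $p$ scores by
\begin{equation}\label{e:impute}
\hat\bxi_i=\hat\bA_i^\top\hat\bB_i\hat\bd_i+\hat\Sigma_i^{1/2}\bZ_i,
\qquad
\hat\Sigma_i=\diag\{\hat\lambda_1,\dots,\hat\lambda_p\}-\hat\bA_i^\top\hat\bB_i\hat\bA_i,
\end{equation}
where the $\bZ_i$ are iid standard normal vectors, independent of the data and the estimates. Centering at the true means, so that $\hat\bd_i=\bd_i$, is a special case. The estimate of the slope is
\begin{equation}\label{e:beta}
\hat\beta(t)=\sum_{j=1}^p\frac{1}{\hat\lambda_j}\left(\frac1N\sum_{i=1}^N\hat\xi_{ij}Y_i\right)\hat v_j(t).
\end{equation}

Two conventions make this meaningful in every sample. If some $\hat\Gamma_i$ is singular, or $\hat C_X$ has fewer than $p$ positive eigenvalues, then $\hat\beta$ may be defined arbitrarily. Negative eigenvalues of $\hat\Sigma_i$, if any, are set to zero before its square root is taken. When the regression error has positive variance, as the original proof requires, the probability of needing either convention tends to zero (Appendices \ref{s:proof} and \ref{s:pos}).

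\section{Asymptotic Theory}\label{sec:theory}
We work under the seven conditions of \citet[Assumption 1]{prd}, restated here.

\begin{assumption}\label{a:main}
The model and the estimates satisfy the following.
\begin{enumerate}
\item The curves $X_i$ are iid and Gaussian. The $\vep_i$ are iid $\mathcal N(0,\sigma_\vep^2)$, independently of the curves.
\item The outcomes follow \eqref{e:model} with nonrandom $\alpha$ and $\beta$.
\item The measurements follow \eqref{e:model}, where the $\delta_{ij}$ are iid $\mathcal N(0,\sigma_\delta^2)$ with $\sigma_\delta^2>0$, independently of the curves and the $\vep_i$.
\item The slope $\beta$ is a linear combination of $v_1,\dots,v_p$.
\item The total estimation error
\begin{align*}
r_N={}&\sup_t|\hat\mu_X(t)-\mu_X(t)|+\sup_{t,s}|\hat C_X(t,s)-C_X(t,s)|\\
&+\sup_t|\hat C_{XY}(t)-C_{XY}(t)|+|\hat\sigma_\delta-\sigma_\delta|+|\hat\mu_Y-\mu_Y|+|\hat\sigma_Y^2-\sigma_Y^2|
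\end{align*}
tends to zero in probability.
\item The eigenvalues satisfy $\lambda_1>\dots>\lambda_{p+1}$.
\item Each curve is measured $m\ge1$ times, where $m$ does not depend on $N$.
\end{enumerate}
\end{assumption}

It is understood, as it is implicitly in the original, that $\sigma_Y^2>0$ and that $C_X$ is bounded. Without the former, $\bB_i$ does not exist. Without the latter, uniform consistency fails even with known parameters: if $C_X$ has rank one and $\beta=v_1$ is unbounded, then $\hat\beta-\beta$ is almost surely a nonzero multiple of $v_1$.

\begin{theorem}\label{t:main}
If Assumption \ref{a:main} holds, then as $N\to\infty$,
\[
\sup_t|\hat\beta(t)-\beta(t)|=(r_N+N^{-1/2})\,O_P(1)=o_P(1).
\]
\end{theorem}

\section{Conclusions}\label{sec:con}
The consistency of MISFIT comes down to the fact that the imputed curves have, on average, the right covariance with the outcome. The proof uses less than Assumption \ref{a:main} provides. Normality enters only through $\sup_i\E|\bd_i|^4<\infty$, and the sixth condition only through $\lambda_p>\lambda_{p+1}$. The number of measurements may vary between subjects if it stays bounded. The $\bZ_i$ need only be centered with bounded variance, and independent of each other and of the data. In particular, the theorem holds for the average of $\hat\beta$ over any number $K$ of imputations, since averaging replaces $\bZ_i$ by a mean of $K$ copies.

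The times may also depend on the data, provided that subjects remain independent, the fourth moment bound holds, and the sampling is ignorable. By this we mean that $\ba_i(t)^\top\bB_i\bd_i$ is still the conditional mean of $X_i(t)-\mu_X(t)$ given everything recorded on subject $i$. Identity \eqref{e:key} then follows from the tower property, and nothing else changes.

Like the original theorem, ours concerns the estimator \eqref{e:beta} with $p$ fixed. The covariance of the imputation noise does matter for least squares on the imputed scores and for standard errors, which we have not considered.

\appendix

\section{Proof of Theorem \ref{t:main}}\label{s:proof}
Write $r=r_N$, and let $c$ denote positive constants that do not depend on $i$, $N$, or the times. We may assume that $r\le r_0$ for a sufficiently small constant $r_0>0$. Indeed, replacing the estimates by the true parameters when $r>r_0$ does not increase $r$, and changes $\hat\beta$ with probability tending to zero.

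\begin{proof}
Define the functions
\[
M_i(t)=\ba_i(t)^\top\bB_i\bd_i,
\qquad
\hat M_i(t)=\hat\ba_i(t)^\top\hat\bB_i\hat\bd_i,
\qquad
R_i=\sum_{j=1}^p(\hat\Sigma_i^{1/2}\bZ_i)_j\,\hat v_j .
\]
Then \eqref{e:impute} reads $\hat\xi_{ij}=\langle\hat M_i+R_i,\hat v_j\rangle$, so that
\begin{equation}\label{e:g}
\hat\beta=\sum_{j=1}^p\hat\lambda_j^{-1}\langle g,\hat v_j\rangle\hat v_j,
\qquad\text{where}\quad
g=\frac1N\sum_{i=1}^NY_i(\hat M_i+R_i).
\end{equation}
By Lemma \ref{l:inv} below, it suffices to show that $\|g-C_{XY}\|=(r+N^{-1/2})O_P(1)$.

The entries of $\ba_i(t)$ and $\Gamma_i$ are bounded by $c$. They, and the entries of $\bd_i$, are estimated to within $cr$. Moreover $\det\Gamma_i\ge\sigma_Y^2\sigma_\delta^{2m}$, because the Schur complement of $\sigma_Y^2$ in $\Gamma_i$ is $\sigma_\delta^2I$ plus a covariance matrix, namely that of the residuals of the $X_i(t_{ij})$ after linear regression on $Y_i$. For small $r_0$, Cramer's rule therefore gives $|\bB_i|\le c$ and $|\hat\bB_i-\bB_i|\le cr$. Since $\hat\lambda_j$ and $\hat\bA_i$ are bounded, so is $\hat\Sigma_i$. Hence
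\begin{equation}\label{e:bounds}
\|M_i\|\le c|\bd_i|,
\qquad
\|\hat M_i-M_i\|\le cr(1+|\bd_i|),
\qquad
\|R_i\|\le c|\bZ_i|.
\end{equation}

Next, $\E[Y_i\bd_i]$ is the first column $\Gamma_i\be_1$ of $\Gamma_i$, and so
\begin{equation}\label{e:key}
\E[Y_iM_i(t)]=\ba_i(t)^\top\bB_i\Gamma_i\be_1=\ba_i(t)^\top\be_1=C_{XY}(t).
\end{equation}
Put $U_i=Y_i(M_i+R_i)-C_{XY}$. Given the data and the estimates, the $R_i$ are independent and centered. Thus, for $i\ne l$,
\[
\E\langle U_i,U_l\rangle=\E\langle Y_iM_i-C_{XY},\,Y_lM_l-C_{XY}\rangle=0,
\]
where the last equality uses \eqref{e:key} and the independence of subjects. Also $\E\|U_i\|^2\le c$ by \eqref{e:bounds}, since $Y_i$, $\bd_i$, and $\bZ_i$ have bounded fourth moments. It follows that $\E\|N^{-1}\sum_iU_i\|^2\le c/N$. By \eqref{e:bounds} and Markov's inequality,
\[
\|g-C_{XY}\|
\le\Bigl\|\frac1N\sum_{i=1}^NU_i\Bigr\|+\frac{cr}{N}\sum_{i=1}^N|Y_i|(1+|\bd_i|)
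=(N^{-1/2}+r)\,O_P(1).\qedhere
\]
\end{proof}

The remaining lemma is deterministic. It replaces the uniform convergence of eigenfunctions, which the original proof takes as known. We use the inequality of \citet{weyl}: for compact self-adjoint operators, $|\lambda_j(S)-\lambda_j(T)|\le\|S-T\|_{\rm op}$. Here $\lambda_j(\cdot)$ is the $j$th largest positive eigenvalue, counted with multiplicity, or zero if there are fewer than $j$.

\begin{lemma}\label{l:inv}
Let $\gamma=(\lambda_p-\lambda_{p+1})/2$ and suppose that $r\le\gamma$. Then $\hat\lambda_p\ge\gamma$, and for any $g\in L^2[0,1]$ the function $\hat\beta$ in \eqref{e:g} satisfies
\[
\sup_t|\hat\beta(t)-\beta(t)|\le c\,(\|g-C_{XY}\|+r).
\]
\end{lemma}

\begin{proof}
Let $Q$ project onto the orthogonal complement of $\hat v_1,\dots,\hat v_p$. Since $\|\hat C_X-C_X\|_{\rm op}\le r$, Weyl's inequality gives $\hat\lambda_p\ge\gamma$, and $\hat C_X\le\lambda_p-\gamma$ on the range of $Q$. As $Q$ commutes with $\hat C_X$, for $k\le p$ we have
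\begin{equation}\label{e:dk}
\gamma\|Qv_k\|\le\|(\lambda_k-\hat C_X)Qv_k\|=\|Q(C_X-\hat C_X)v_k\|\le r.
\end{equation}
Write $\beta=C_X\psi$ with $\psi$ in the span of $v_1,\dots,v_p$. Then $\|Q\psi\|\le cr$, and $C_{XY}=C_X\beta=C_X^2\psi$. Likewise $\hat\beta=\hat C_X\hat\psi$ with $\hat\psi=\sum_{j\le p}\hat\lambda_j^{-2}\langle g,\hat v_j\rangle\hat v_j$. Now
\[
\hat\psi-\psi=\sum_{j=1}^p\hat\lambda_j^{-2}\langle g-\hat C_X^2\psi,\hat v_j\rangle\hat v_j-Q\psi
\]
has norm at most $c(\|g-C_{XY}\|+r)$, because $\|\hat C_X^2\psi-C_X^2\psi\|\le cr$. Finally, the kernel $\hat C_X$ is bounded by $c$, so for every $t$ the Cauchy--Schwarz inequality gives
\[
|\hat\beta(t)-\beta(t)|
=\bigl|\hat C_X(\hat\psi-\psi)(t)+(\hat C_X-C_X)\psi(t)\bigr|
\le c\|\hat\psi-\psi\|+r\|\psi\|.\qedhere
\]
\end{proof}

\section{Positivity Calculation for $\hat\Sigma_i$}\label{s:pos}
Suppose that $\sigma_\vep^2>0$. We show that all the $\hat\Sigma_i$ are positive definite once $r$ is below a fixed constant. With probability tending to one, then, no eigenvalue is set to zero in \eqref{e:impute}.

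For $f\in L^2[0,1]$, put $\bq=\langle\ba_i,f\rangle$, $\bw=\bB_i\bq$, and
\[
V=\Var\bigl(\langle X_i,f\rangle-\bw^\top\bd_i\bigr)=\langle f,C_Xf\rangle-\bq^\top\bB_i\bq.
\]
Each coordinate of $\bd_i$ carries its own error, independent of $X_i$, so $V\ge\min(\sigma_\vep^2,\sigma_\delta^2)|\bw|^2$. Consequently
\[
\langle f,C_Xf\rangle=\Var\langle X_i,f\rangle\le2V+2\bw^\top\Gamma_i\bw\le cV.
\]
Now take $f=\sum_{j\le p}u_j\hat v_j$ with $|\bu|=1$. Then $\langle f,C_Xf\rangle\ge\hat\lambda_p-r\ge\lambda_p-2r$. With $\hat\bq=\langle\hat\ba_i,f\rangle=\hat\bA_i\bu$, the bounds preceding \eqref{e:bounds} give
\[
\bu^\top\hat\Sigma_i\bu
=\langle f,\hat C_Xf\rangle-\hat\bq^\top\hat\bB_i\hat\bq
\ge V-cr
\ge\frac{\lambda_p-2r}{c}-cr.
\]
This is positive for small $r$, uniformly in $i$ and $\bu$.

\end{document}
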